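# The Minimal Size of Globally Optimal Separable Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable dictionary learning represents $T$ matrices of size $G\times V$ using two dictionaries, with $r_1$ and $r_2$ atoms. When these sizes are free, a global minimizer can be assembled from singular value decompositions. Each dictionary then has $\tilde r$ atoms, where $\tilde r$ is the sum of the ranks of the reconstructed matrices. In this work, we ask how much smaller a global minimizer can be. We prove that, for $2\le G<V$ and almost every training set, every global minimizer has $r_1+r_2\ge\frac32\tilde r$, and that the constant is sharp. For independent samples whose reconstructions have a common rank, we determine the entire limiting region of feasible pairs $(r_1/T,r_2/T)$. It is an explicit polygon that does not depend on the density of the data. When both dictionaries can be compressed, the corners of their trade-off lie on a parabola. The lower bounds rest on a structural result: in any global minimizer for generic data, the graph formed by the atoms and the nonzero coefficients is a forest, once proportional atoms are merged.

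## 1. Introduction

Many signals, such as image patches or diffusion MRI measurements, are naturally matrices. A separable dictionary [2] represents such a signal $S\in\mathbb R^{G\times V}$ as $\Gamma C\Psi^\top$. The columns of $\Gamma\in\mathbb R^{G\times r_1}$ and $\Psi\in\mathbb R^{V\times r_2}$ are called atoms. They are shared by all signals, so one would like to have few of them.

### 1.1. Separable dictionary learning with global optimality

Given training signals $S_1,\dots,S_T$ and $\lambda>0$, Schwab, Haeffele, Vidal and Charon [1] study the problem

$$
\min_{r_1,r_2,\Gamma,\Psi,\underline C}\ \frac12\sum_{t=1}^T\|\Gamma C_t\Psi^\top-S_t\|_F^2+\lambda\sum_{i,j,t}\|\Gamma_i\|_2\|\Psi_j\|_2|c_{ijt}|. \tag{1.1}
$$

Building on [3, 4], they characterize its global minimizers. In particular, the optimal reconstruction of $S_t$ is the matrix $X_t=\mathcal D_\lambda(S_t)$ obtained by soft-thresholding its singular values. Concatenating the singular vectors of all the $X_t$ gives a global minimizer with

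$$
r_1=r_2=\tilde r:=\sum_t k_t,\qquad k_t=\operatorname{rank}X_t .
$$

Their algorithm, stopped at a small tolerance, returns much smaller dictionaries. This raises the question of which sizes an exact global minimizer can have.

### 1.2. The size of an optimal dictionary

A matrix has many decompositions that attain its nuclear norm, so different slices may be able to share atoms. We know of no earlier result that quantifies this. The work of [5, 6] concerns the identifiability of separable dictionaries of prescribed size. The nuclear rank of [7] counts the terms in an optimal decomposition of one tensor, and not the distinct factors.

The closest result is that of Sitharam, Tarifi and Wang [8]. Using combinatorial rigidity, they show that $s$-sparse representation of $T$ generic vectors in $\mathbb R^d$ needs $(d-s)T/(d-1)$ atoms, and they give a matching construction. Their count does not apply to (1.1), which places no limit on sparsity. Here the constraints come from optimality, and they couple the two dictionaries.

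### 1.3. Paper contributions

After some background in Section 2, we prove in Section 3 a family of inequalities satisfied by all global minimizers for generic data. They imply that at most one quarter of the $2\tilde r$ atoms above can be saved. In Section 4, we show that for slices of equal rank these inequalities describe the feasible sizes exactly as $T\to\infty$. Section 5 considers square invertible slices, which behave differently.

Several tools are borrowed. The pairing in Proposition 3.5 is the simultaneous diagonalization behind the generalized SVD [9]. Counting parameters and linearizing at a special configuration are standard in rigidity theory, as in [8]. The equations of Section 4.3 choose orthogonal vectors from prescribed subspaces, a problem studied for worst-case subspaces in [10, 11]. Appendix A uses attracting subspaces in the manner of Tits [12], and Section 5 uses ideas from the theory of paradoxical decompositions [13, 14].

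## 2. Background

Throughout, $2\le G\le V$, $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. **Except in Section 5, we assume $k_t<V$ for all $t$.** This is automatic when $G<V$.

### 2.1. Global minimizers and generic data

By [1, Section 4.2], the value of (1.1) is $\sum_t\min_X\{\frac12\|X-S_t\|_F^2+\lambda\|X\|_*\}$, and the $t$-th minimum is attained only at $X_t$. Hence $(\Gamma,\Psi,\underline C)$ is a global minimizer if and only if

$$
\Gamma C_t\Psi^\top=X_t\quad\text{and}\quad\sum_{i,j}\|\Gamma_i\|_2\|\Psi_j\|_2|c_{ijt}|=\|X_t\|_*\qquad\text{for all }t. \tag{2.1}
$$

We call $(r_1,r_2)$ *admissible* for $\underline X=(X_t)$ if (2.1) has a solution with these sizes. Increasing $r_1$ or $r_2$ preserves admissibility.

Let $\mathcal M_k$ be the manifold of $G\times V$ matrices of rank $k$. "Almost every $\underline X$" refers to volume on $\prod_t\mathcal M_{k_t}$. The map $\mathcal D_\lambda$ is a submersion from the open set $\{\sigma_k>\lambda>\sigma_{k+1}\}$ onto $\mathcal M_k$, and these sets cover almost all matrices. A statement about almost every $\underline X$ therefore holds for almost every training set.

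### 2.2. Optimal decompositions and diagrams

For $X\in\mathcal M_k$ with thin SVD $U\Sigma W^\top$, put

$$
P=U\Sigma U^\top,\qquad Q=WU^\top,\qquad L(X)=\{(\gamma,Q\gamma):\gamma\in\operatorname{col}X\}.
$$

Then $X=PQ^\top$. The matrices $P$, $Q$ and the pseudoinverse $P^+$ are smooth on $\mathcal M_k$. The map $X\mapsto L(X)$ is a fibre bundle, and along a fibre $P$ ranges over the positive definite operators on $\operatorname{col}X$.

A decomposition $X=\sum_ec_e\gamma_e\psi_e^\top$, with unit vectors and $c_e\ne0$, is *optimal* if $\sum_e|c_e|=\|X\|_*$. The following facts are standard.

**Lemma 2.1.**

1. A decomposition is optimal if and only if $(\gamma_e,\operatorname{sign}(c_e)\psi_e)\in L(X)$ for all $e$. In that case $P=\sum_e|c_e|\gamma_e\gamma_e^\top$.
2. If $P=\sum_ec_e\gamma_e\gamma_e^\top$ with $c_e>0$ and unit $\gamma_e$, then $X=\sum_ec_e\gamma_e(Q\gamma_e)^\top$ is optimal.
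3. Any family of pairwise $P^+$-orthogonal unit vectors in $\operatorname{col}X$ extends to the left atoms of an optimal decomposition with $k$ terms.

*Proof.* We have $\|X\|_*=\operatorname{tr}(XQ)=\sum_ec_e\psi_e^\top Q\gamma_e\le\sum_e|c_e|$. Equality means $Q\gamma_e=\operatorname{sign}(c_e)\psi_e$ for all $e$, which forces $\gamma_e\in\operatorname{col}X$. Together with $P=XQ$, this gives 1. In 2, positivity forces $\gamma_e\in\operatorname{col}X$, so 1 applies. For 3, complete the family to a $P^+$-orthogonal basis of $\operatorname{col}X$. Then $P=\sum\gamma\gamma^\top/(\gamma^\top P^+\gamma)$, summed over this basis. ∎

**Definition 2.2.** A *diagram* of $\underline X$ is a finite bipartite multigraph without isolated vertices, with the following data. Its $\Gamma$-vertices carry unit vectors of $\mathbb R^G$, and its $\Psi$-vertices carry unit vectors of $\mathbb R^V$. Its edges are *properly* coloured by $[T]$, meaning that edges of the same colour share no vertex. The edges of colour $t$ are the terms of an optimal decomposition of $X_t$.

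A diagram gives a solution of (2.1). Conversely, given a solution, discard zero atoms, normalize the others, and merge proportional ones. This does not increase the penalty. Draw an edge $ij$ of colour $t$ whenever $c_{ijt}\ne0$, and delete isolated vertices. By Lemma 2.1, either atom of a term determines the other up to sign, so the colouring is proper. It therefore suffices to bound the sizes of diagrams. Note that the definition allows different vertices to carry the same vector.

## 3. Lower bounds for generic data

### 3.1. A counting criterion

Consider a diagram with $r_1$ and $r_2$ vertices on its two sides and $m_t$ edges of colour $t$. Define the nonnegative integers

$$
m=\sum_tm_t,\qquad n_1=m-r_1,\qquad n_2=m-r_2,\qquad \mu_t=m_t-k_t,\qquad \mu=\sum_t\mu_t .
$$

Thus $n_1,n_2$ count reuses of atoms, $\mu$ counts extra terms, and $r_i=\tilde r+\mu-n_i$.

**Theorem 3.1.** For almost every $\underline X$, every diagram satisfies, for every integer $q\ge0$,

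$$
(G-1-2q)\,n_1+(V-1-2q)\,n_2\le\sum_t\Big[\ell_t\mu_t+\binom{\ell_t}2\Big],\qquad \ell_t=(k_t-q)_+. \tag{3.1}
$$

To prove this, we need to know how freely a connected group of atoms can move. Let $K$ be a finite properly coloured bipartite tree with at least one edge, with $a$ $\Gamma$-vertices and $b$ $\Psi$-vertices. Write $t(e)$ for the colour of $e$. Let $N_K$ be the linear space of assignments of vectors to vertices such that $(\gamma_i,\psi_j)\in L(X_{t(e)})$ for every edge $e=ij$. Put

$$
h_K=a(V-G)+\sum_{e\in K}(G-k_{t(e)}).
$$

**Lemma 3.2.** For almost every $(L(X_t))_t$ and every such tree, $\dim N_K=(V-h_K)_+$.

This is the dimension predicted by counting equations. The difficulty is that a colour may occur many times, so the equations cannot be varied independently. The proof is in Appendix A.

**Corollary 3.3.** For almost every $\underline X$, every diagram is a forest, and each component satisfies $h_K\le V-1$.

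*Proof.* By Lemma 2.1, after changing signs outward from a root, the atoms on a tree form a nonzero element of $N_K$. Hence $h_K\le V-1$. If there were a cycle, walking around it repeatedly would give arbitrarily long properly coloured paths $K$ with $N_K\ne0$. But $k_t<V$ implies $h_K\ge a$, a contradiction. ∎

*Proof of Theorem 3.1.* Fix $(L(X_t))_t$ as in Lemma 3.2, and fix one of the countably many coloured forests. By Fubini's theorem, it suffices to show that if this forest underlies a diagram for a positive measure set of $(P_t)_t$, then (3.1) holds.

Call a component *large* if it has at least two edges. Let $s_t$ count the edges of colour $t$ in large components, and let $s=\sum_ts_t$. By Lemma 2.1,

$$
P_t=\sum_e|c_e|\gamma_e\gamma_e^\top+P_t',\qquad \operatorname{rank}P_t'\le m_t-s_t,
$$

where the sum runs over those $s_t$ edges. On $\operatorname{col}X_t$, the operator $P_t'$ has corank at least $i_t=(s_t-\mu_t)_+$. Such operators have codimension $\binom{i_t+1}2$ among symmetric operators. The atoms of a large component $K$ depend on $V-1-h_K$ parameters, and the displayed coefficients add $s$ more. All these sets and maps are semialgebraic, so positive measure requires

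$$
\sum_{K\text{ large}}(V-1-h_K)+s\ \ge\ \sum_t\binom{i_t+1}2. \tag{3.2}
$$

A tree with $E=a+b-1$ edges satisfies

$$
V-1-h_K+E=\sum_{e\in K}k_{t(e)}-(G-1)(E-a)-(V-1)(E-b).
$$

Single edges contribute nothing to $n_1$ or $n_2$, so (3.2) becomes

$$
(G-1)n_1+(V-1)n_2\le\sum_t\Big[k_ts_t-\binom{i_t+1}2\Big]. \tag{3.3}
$$

We now use three estimates. First, $k_ts_t\le qs_t+\ell_t(i_t+\mu_t)$. Second, for integers $\ell,i\ge0$,

$$
\binom\ell2-\ell i+\binom{i+1}2=\tfrac12(\ell-i)(\ell-i-1)\ge0.
$$

Third, a large component contributes $E-1\ge E/2$ to $n_1+n_2$, so $s\le2(n_1+n_2)$. Substituting these in (3.3) gives (3.1). ∎

### 3.2. At most one quarter of the atoms can be saved

**Corollary 3.4.** For almost every $\underline X$, every admissible pair satisfies

$$
r_1+r_2\ \ge\ 2\tilde r-\frac1{G-1}\sum_t\binom{k_t}2\ \ge\ \frac32\,\tilde r .
$$

*Proof.* Take $q=0$. Since $G\le V$ and $k_t\le2(G-1)$, we get $(G-1)(n_1+n_2-2\mu)\le\sum_t\binom{k_t}2$. This is the first inequality. The second follows from $k_t\le G$. ∎

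**Proposition 3.5.** If $T$ is even, then for every $\underline X\in\mathcal M_k^T$ the pairs $(T\min(k,G/2),\,Tk)$ and $(Tk,\,T\min(k,V/2))$ are admissible.

*Proof.* Group the slices in pairs. For a pair $(t,t')$, the space $\operatorname{col}X_t\cap\operatorname{col}X_{t'}$ has dimension at least $(2k-G)_+$. It has a basis that is orthogonal for both positive definite forms $P_t^+$ and $P_{t'}^+$. By Lemma 2.1(3), the two slices can share these vectors as left atoms while using $k$ terms each. Transposing gives the second pair. ∎

For $k=G$ this gives $r_1+r_2=\frac32\tilde r$, so Corollary 3.4 is sharp.

## 4. The region of optimal dictionary sizes

### 4.1. Necessary and sufficient conditions

Suppose now that all slices have the same rank $k\ge1$. Define the *savings* of a pair $(r_1,r_2)$ by

$$
(x,y)=(k-r_1/T,\ k-r_2/T),
$$

and put

$$
d_1=(2k-G)_+,\qquad d_2=(2k-V)_+,\qquad j_0=\max(d_2,\,d_1-d_2).
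$$

Let $\Pi\subset\mathbb R^2$ be the unbounded polygon defined by the following conditions:

- **(a)** $y\le d_2/2$ and $x+y\le d_1/2$.
- **(b)** If $k<G$, then $x\le d_1/2$. If $k=G$, then $x\le G$ and $(G-1)x+y\le\binom G2$.
- **(c)** $(2\ell-1-d_1)x+(2\ell-1-d_2)y\le\binom\ell2$ for all integers $j_0<\ell\le d_1$.

**Theorem 4.1.** Let $X_1,X_2,\dots$ be independent and identically distributed with a density on $\mathcal M_k$, where $k<V$. Almost surely:

1. for every $T$, the savings of every admissible pair lie in $\Pi$;
2. every point of $\Pi$ is the limit, as $T\to\infty$, of savings of admissible pairs.

In particular, by Proposition 3.5, for even $T$ the minima over global minimizers are almost surely

$$
\min(r_1+r_2)=T\big(k+\min(k,G/2)\big),\qquad \min r_2=T\min(k,V/2),
$$

and $\min r_1=T\min(k,G/2)$ when $k<G$. At $k=G$ the behaviour of $r_1$ changes abruptly. It can be made $o(T)$, and the asymptotic price is exactly $\binom{G+1}2$ atoms of $\Psi$ per sample.

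*Proof of part 1.* All inequalities defining $\Pi$ have nonnegative coefficients, so it suffices to consider diagrams. For these, $Tx=n_1-\mu$ and $Ty=n_2-\mu$.

If $k<G$, take $q=k-d_1-1\ge0$ in (3.1). Both coefficients on the left are at least $d_1+1$, so $n_1+n_2\le\mu+Td_1/2$. Thus $x\le d_1/2$ and $x+y\le d_1/2$.

If $k=G$, take $q=0$. Then $(G-1)n_1+n_2\le G\mu+T\binom G2$, which together with $r_1\ge0$ gives (b). Corollary 3.4 gives $x+y\le d_1/2$.

To bound $y$, split each $\Gamma$-vertex into one copy per incident edge. The result is a diagram with $n_1=0$ and the same $n_2$ and $\mu$. Taking $q=k-d_2-1\ge0$ gives $n_2\le\mu+Td_2/2$.

For (c), the range of $\ell$ is empty unless $d_2>0$. In that case $q=k-\ell$ gives

$$
(2\ell-1-d_1)n_1+(2\ell-1-d_2)n_2\le\ell\mu+T\binom\ell2 .
$$

The two coefficients on the left sum to at least $\ell$, because $3\ell\ge2(d_2+1)+(d_1-d_2+1)$. After substituting $n_1=Tx+\mu$ and $n_2=Ty+\mu$, the terms in $\mu$ may therefore be dropped. ∎

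### 4.2. The corners of the polygon

Call a point $p$ *attainable* if, for every $\epsilon>0$, almost surely for all large $T$, some admissible pair has savings at least $p-(\epsilon,\epsilon)$ in each coordinate. The attainable set is closed, and it is preserved by decreasing either coordinate. It is also convex, because we can split the samples periodically into subsequences and treat each separately.

Proposition 3.5 shows that $(d_1/2,0)$ and $(0,d_2/2)$ are attainable. The next two propositions give the remaining corners.

**Proposition 4.2.** If $k=G$, then $\big(G,-\binom G2\big)$ is attainable.

*Proof.* Let $\gamma_1,\gamma_2,\dots$ be dense in the unit sphere of $\mathbb R^G$, and let $\mathcal C_n$ be the cone generated by the matrices $\gamma_i\gamma_i^\top$ with $i\le n$. The union of these cones is convex and dense in the positive semidefinite cone, so it contains all positive definite matrices. Hence $\Pr(P_t\notin\mathcal C_n)\to0$ as $n\to\infty$.

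By Carathéodory's theorem and Lemma 2.1(2), a slice with $P_t\in\mathcal C_n$ has an optimal decomposition with at most $\binom{G+1}2$ terms and left atoms among $\gamma_1,\dots,\gamma_n$. Use the SVD for the other slices, and apply the law of large numbers. ∎

**Proposition 4.3.** If $d_1>d_2>0$, then for each integer $j_0\le j\le d_1$ the point

$$
p_j=\frac{j}{2(d_1-d_2)}\,(j-d_2,\ d_1-j)
$$

is attainable.

These points lie on the parabola $d_1x+d_2y=2(x+y)^2$. We prove Proposition 4.3 in the next subsection, after first deducing the theorem.

*Proof of Theorem 4.1, part 2.* Form a broken line through the following attainable points:

- if $d_2=0$, the single point $(d_1/2,0)$;
- if $d_1=d_2>0$, the points $(0,d_2/2)$ and $(d_1/2,0)$;
- if $d_1>d_2>0$, the points $p_{j_0},\dots,p_{d_1}=(d_1/2,0)$.

If $k=G$, append $\big(G,-\binom G2\big)$.

The line starts at height $d_2/2$, moves to the right, and ends at the largest abscissa allowed by (b). Each segment lies on the boundary of a defining inequality. This is immediate except for $[p_{\ell-1},p_\ell]$. For that segment, note that the slack of (c) at $p_j$ is $\frac12(\ell-j)(\ell-j-1)$, which vanishes at both ends.

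Every point of $\Pi$ is therefore dominated by a point of the broken line, and so is attainable. Apply this to a countable dense subset of $\Pi$, and add unused atoms to make the savings converge. ∎

### 4.3. Sharing atoms in both dictionaries

The case $j=d_1$ of Proposition 4.3 is Proposition 3.5, so fix $j_0\le j<d_1$. In particular, $j\le k-1$.

A *pattern* is a finite loopless multigraph $H$ whose edges are labelled $\Gamma$ or $\Psi$. Its vertices stand for slices. If it has $N$ vertices, $E_1$ $\Gamma$-edges and $E_2$ $\Psi$-edges, its *density* is $(E_1/N,E_2/N)$.

A tuple $(X_v)\in\mathcal M_k^N$ *realizes* $H$ if each $X_v$ has an optimal $k$-term decomposition with the following property. Distinct terms are attached to the edges at $v$, and the two terms attached to a $\Gamma$-edge (respectively $\Psi$-edge) have the same left (respectively right) atom. A realization gives savings equal to the density of $H$.

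We first construct a suitable pattern, then realize it on an open set, and finally cover almost all samples by realizations.

An *angle* is a pair of distinct edges at a specified vertex. By Lemma 2.1(3), each angle imposes one orthogonality equation. The atom on a $\Gamma$-edge lies in the intersection of two column spaces and so has $d_1-1$ degrees of freedom. The atom on a $\Psi$-edge has $d_2-1$. The next lemma, proved in Appendix B, matches equations with degrees of freedom.

**Lemma 4.4.** There is a $j$-regular pattern of density $p_j$ in which every angle can be assigned to one of its two edges, so that each $\Gamma$-edge receives at most $d_1-1$ angles and each $\Psi$-edge at most $d_2-1$.

**Lemma 4.5.** For every $\epsilon>0$ there is a simple pattern of maximum degree at most $j$ and density at least $p_j-(\epsilon,\epsilon)$ that is realized by a nonempty open set of tuples.

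*Proof.* Start with the pattern of Lemma 4.4, and give the edges at each vertex the positions $1,\dots,j$. We will linearize at matrices

$$
X_v^0=\sum_{p=1}^k\mathbf e_{\pi_v(p)}\mathbf e_{\rho_v(p)}^\top,
$$

where $\pi_v$ and $\rho_v$ are permutations of $[G]$ and $[V]$.

*Choice of permutations.* Let $e=vw$ be a $\Gamma$-edge with position $p$ at $v$ and $p'$ at $w$. Let $O_{v,e}$ be the set of positions at $v$ of those edges whose angle with $e$ at $v$ is assigned to $e$. We require:

1. $\pi_v(p)=\pi_w(p')$;
2. the set $I_e=\pi_v([k])\cap\pi_w([k])$ has exactly $d_1$ elements;
3. $\pi_v(O_{v,e})$ and $\pi_w(O_{w,e})$ are disjoint subsets of $I_e$.

For a $\Psi$-edge we require the same of $\rho_v,\rho_w$, with $d_2$ in place of $d_1$.

For a single edge this can be arranged, since $1+|O_{v,e}|+|O_{w,e}|\le d_1$. Take $\pi_v=\mathrm{id}$ and a set $I_e\subset[k]$ of size $d_1$ containing $\{p\}\cup O_{v,e}$. Let $\pi_w$ map $[k]$ onto $I_e\cup([G]\setminus[k])$, sending $p'$ to $p$ and $O_{w,e}$ into the unused part of $I_e$.

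The requirements depend only on the relative permutation $g_e=(\pi_v^{-1}\pi_w,\rho_v^{-1}\rho_w)$. Fix a valid $g_e$ for every edge. Pass to the covering graph with vertices $(v,g)$, where $g$ ranges over pairs of permutations, and edges joining $(v,g)$ to $(w,gg_e)$. Giving $(v,g)$ the permutations $g$ satisfies all requirements at once.

Finite graphs have finite covers of arbitrarily large girth, because free groups are residually finite. Passing to a further cover of constant degree, we may assume that the girth exceeds $\max(2,\binom j2/\epsilon)$. The density is unchanged.

*The equations.* Let $(X_v)$ be near $(X_v^0)$. By condition 2, the column spaces at the ends of a $\Gamma$-edge $e$ meet transversally. Their intersection varies smoothly and is parametrized by its coordinates in $I_e$. Let $\xi_e$ be a vector in it whose coordinate $\pi_v(p)$ equals $1$. Its other $d_1-1$ coordinates in $I_e$ are the *unknowns* of $e$. Treat $\Psi$-edges in the same way, using row spaces.

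Put $\gamma_{v,e}=\xi_e$ for a $\Gamma$-edge and $\gamma_{v,e}=Q_v^\top\xi_e$ for a $\Psi$-edge. By Lemma 2.1(3), the pattern is realized as soon as

$$
\gamma_{v,e}^\top P_v^+\gamma_{v,e'}=0\qquad\text{for every angle }\{e,e'\}\text{ at every }v. \tag{4.1}
$$

At $(X_v^0)$, setting all unknowns to zero solves this system. If $e,e'$ have positions $p,q$ at $v$, then the linear part of (4.1) is coordinate $\pi_v(q)$ of $\gamma_{v,e}$ plus coordinate $\pi_v(p)$ of $\gamma_{v,e'}$. Each of these is either an unknown or identically zero.

*The Jacobian.* The Jacobian thus has entries $0$ and $1$. Each equation contains at most one unknown from each of its two edges. Each unknown occurs in at most one equation at each end of its edge. The incidence graph of equations and unknowns is therefore a disjoint union of paths and cycles. By condition 3, it has a matching that pairs every equation with an unknown of the edge to which its angle is assigned.

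A cycle of the incidence graph traces a closed non-backtracking walk in the pattern, so its number of equations is at least the girth. There are $N\binom j2$ equations, hence at most $\epsilon N$ cycles. For each cycle, delete a pattern edge that owns one of its unknowns, together with that edge's unknowns and angles.

The remaining incidence graph is a forest, and every remaining equation is still matched. A forest has at most one perfect matching, so the minor on the matched unknowns equals $\pm1$. By the implicit function theorem, (4.1) for the remaining pattern is solvable for all $(X_v)$ near $(X_v^0)$. ∎

The open set just found may be far from the support of the data. The next lemma removes this difficulty. Fix a pattern $H$ from Lemma 4.5, and let $\mathcal O\subset\mathcal M_k^N$ be the interior of its set of realizations.

**Lemma 4.6.** If $F\subset\mathcal M_k$ has positive measure, then $F^N\cap\mathcal O\ne\emptyset$.

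*Proof.* Regard $\mathbb R^G$ as a subspace of $\mathbb R^V$. Let $\Omega$ be the space of the following parameters:

- a vector $\xi_e\in\mathbb R^G$ for each $\Gamma$-edge;
- a vector $\xi_e\in\mathbb R^V$ for each $\Psi$-edge, those at any one vertex being linearly independent;
- for each $v$, a matrix $R_v\in SO(V)$ with $R_v^\top\xi_e\in\mathbb R^G$ for all $\Psi$-edges at $v$;
- for each $v$, a further $k-\deg v$ vectors in $\mathbb R^G$, and $k$ positive weights $c_{v,p}$.

This is a connected real-analytic manifold. Indeed, a vertex has $b<G$ $\Psi$-edges, so the independence condition removes a set of codimension at least two. By Gram–Schmidt, the choices of $R_v$ then form a locally trivial family. Each member is a bundle over the connected manifold of orthonormal $b$-frames in $\mathbb R^G$, with connected fibre $SO(V-b)$.

Let $\gamma_{v,1},\dots,\gamma_{v,k}$ list the vectors $\xi_e$ of the $\Gamma$-edges at $v$, the vectors $R_v^\top\xi_e$ of its $\Psi$-edges, and its further vectors. Define an analytic map $\Phi=(\Phi_v)$ on $\Omega$ by

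$$
\Phi_v=\sum_{p=1}^kc_{v,p}\,\gamma_{v,p}(R_v\gamma_{v,p})^\top .
$$

By Lemma 2.1, the values of $\Phi$ lying in $\mathcal M_k^N$ are exactly the realizations of $H$. Here we use that the isometry $Q_v$ on $\operatorname{col}X_v$ extends to a rotation, since $k<V$.

By Lemma 4.5 and Sard's theorem, there is a point where all $\Phi_v$ have rank $k$ and $\Phi$ is a submersion into $\mathcal M_k^N$. By analyticity and connectedness, this holds almost everywhere. Hence $\Phi(\omega)\in\mathcal O$ for almost every $\omega\in\Omega$.

Choose a small closed coordinate ball $\mathcal U\subset\mathcal M_k$ that meets $F$ in positive measure and on which the nonzero singular values are distinct. By Vizing's theorem, $H$ has a proper edge colouring by $[k]$. For $X\in\mathcal U$, give an edge of colour $p$ the $p$-th left or right singular vector of $X$, according to its label. Take the other parameters from the SVD as well. This defines a smooth map $\zeta:\mathcal U\to\Omega$ with $\Phi(\zeta(X))=(X,\dots,X)$.

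We may assume that $\zeta(\mathcal U)$ lies in one chart. In that chart, put $\phi_v^\eta(X)=\Phi_v(\zeta(X)+\eta)$. As $\eta\to0$, these maps tend to the identity in $C^1$, so $\mathbf 1_F\circ\phi_v^\eta\to\mathbf 1_F$ in $L^1(\mathcal U)$. For all small $\eta$, a positive measure set of $X$ therefore has $(\phi_v^\eta(X))_v\in F^N$. By Fubini's theorem, for almost every $\eta$ this tuple lies in $\mathcal O$ for almost every $X$. ∎

*Proof of Proposition 4.3.* Let $\nu$ be the law of the samples. Almost surely the empirical measures converge weakly to $\nu$, and we work on this event. For each $T$, take a maximal family of disjoint $N$-tuples of distinct indices whose samples lie in $\mathcal O$. Let $J_T$ be the set of unused indices.

Suppose $|J_T|\ge cT$ along a subsequence, with $c>0$. The measures $T^{-1}\sum_{t\in J_T}\delta_{X_t}$ are dominated by the empirical measures. Along a further subsequence they converge weakly to a nonzero measure $\nu'\le\nu$. Its support $F$ has positive volume, because $\nu$ has a density.

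By Lemma 4.6, $\mathcal O$ contains a product of $N$ open sets that each meet $F$. For large $T$ in the subsequence, each of these sets contains at least $N$ unused samples. This contradicts maximality.

Hence $|J_T|=o(T)$. Realize $H$ on every chosen tuple and use the SVD on the other samples. The savings tend to the density of $H$, which is at least $p_j-(\epsilon,\epsilon)$. ∎

### 4.4. Examples from diffusion MRI

The real-data experiment in [1] has $G=127$ and $V=144$. For full-rank reconstructions, the boundary of the feasible region for $(r_1/T,r_2/T)$ has eighteen corners on a parabola, running from $(127,72)$ to $(63.5,127)$. It then continues along a segment to $(0,8128)$.

The synthetic experiment in [1] has $G=10$, $V=100$ and Gaussian noise. The row spaces of different slices then almost surely intersect trivially, so Lemma 2.1 already forces $r_2\ge\tilde r$. The reported sizes, such as $r_2=98$ against $\tilde r=1002$, thus depend on the stopping tolerance. No exact minimizer has them.

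## 5. Square invertible slices

When $k=G=V$, diagrams can have cycles. In most cases the region can still be determined.

**Proposition 5.1.** Let $k=G=V\ge3$. If $G$ is even, assume that all determinants have the same sign. Then Theorem 4.1 holds with the polygon

$$
x,y\le G,\qquad x+y\le G/2,\qquad (G-1)x+y\le\tbinom G2,\qquad x+(G-1)y\le\tbinom G2 .
$$

*Proof.* After changing signs of slices, or applying one reflection to all of them, we may assume $Q_t\in SO(G)$. Read an edge of colour $t$ as a letter $t$ or $t^{-1}$, according to its direction. Since the colouring is proper, this embeds the fundamental group of each component in the free group on $T$ letters. For each word $w$ in the image, $w(Q)^2$ fixes the atom at the base point.

Suppose $G$ is even. Borel's theorem [13] states that a nontrivial word map on a connected semisimple algebraic group is dominant. A generic element of $SO(G)$ has no eigenvalue $\pm1$, so almost surely all components are trees.

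Suppose $G$ is odd. We claim that almost surely $w(Q)^2$ fixes only a line for each $w\ne1$, and that the squares of two noncommuting words have no common nonzero fixed vector. Each of these conditions is Zariski open, so one example suffices. Take a free subgroup of $SO(3)$ acting in the irreducible representation of dimension $G$. A rotation of infinite order fixes only its zero weight line. Two noncommuting ones generate a dense subgroup of $SO(3)$, which fixes no nonzero vector. This proves the claim. A component that is not a tree therefore has exactly one cycle and only finitely many choices of atoms.

In both cases there are $r_1+r_2-m$ tree components, each with $G-1$ parameters. Counting the parameters of $(P_t)_t$ gives

$$
(G-1)(r_1+r_2-m)+m\ge T\binom{G+1}2 .
$$

Inserting $m\ge GT$, $m\ge r_2$ and $m\ge r_1$ gives the last three inequalities. The four corners are attained by Propositions 3.5 and 4.2 and their transposes, whose proofs do not use $k<V$. ∎

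Some restriction is needed. Take $G=V=2$ and $T=4$, with $Q_1=I$, $Q_2=\operatorname{diag}(1,-1)$ and $\gamma_\pm=(1,\pm1)^\top$. Let $P_2=P_3=I$, $P_4=\operatorname{diag}(1,2)$ and $P_1=\gamma_+\gamma_+^\top+\gamma_-\gamma_-^\top+\mathbf e_1\mathbf e_1^\top$. The reflection $Q_1^\top Q_2$ exchanges $\gamma_+$ and $\gamma_-$, so the first two slices share two left and two right atoms. The last two slices use $\mathbf e_1,\mathbf e_2$. Hence $(4,7)$ is admissible, although $\frac32\tilde r=12$.

This persists on an open set of data. The direction $\gamma_+$ is a simple zero of $\gamma^\top P_2^{-1}Q_1^\top Q_2\gamma$, the pair $(P_3,P_4)$ has simple generalized eigenvalues, and the three terms of $P_1$ are linearly independent.

## 6. Conclusion

For generic rectangular data, an exact global minimizer of (1.1) needs at least three quarters as many atoms as the slice-by-slice SVD. For slices of a common rank, we determined the complete asymptotic trade-off between the two dictionary sizes. Dictionaries whose total size is independent of the number of samples can therefore only be approximately optimal in this model.

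Two cases remain open. For slices of different ranks, Theorem 3.1 gives necessary conditions but we have not determined the full region. For square invertible slices, we have not treated order two, or even order with determinants of both signs.

## Appendix A

*Proof of Lemma 3.2.* There are countably many trees, so fix one.

**A random model.** Take disjoint index sets with $|I_0|=V-G$ and $|I_t|=G-k_t$. Draw independent standard Gaussian vectors $u_\alpha\in\mathbb R^V$ for all these indices, and independent Haar matrices $R_t\in SO(V)$. Put

$$
\mathcal E=\{u_\alpha:\alpha\in I_0\}^\perp,\qquad \mathcal E_t=\mathcal E\cap\{u_\alpha:\alpha\in I_t\}^\perp,\qquad L_t=\{(z,R_tz):z\in \mathcal E_t\}.
$$

Condition on $\mathcal E$ and identify it isometrically with $\mathbb R^G$. The $L_t$ are then independent, and their laws are invariant under $O(G)\times SO(V)$. This group acts transitively on the possible values of $L(X_t)$, because $k_t<V$. It therefore suffices to prove the lemma almost surely in this model.

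An element of $N_K$ assigns vectors $z_v\in\mathbb R^V$ to the vertices, with $z_j=R_tz_i$ along each edge $ij$ of colour $t$. At each $\Gamma$-vertex $i$ it must also satisfy $u_\alpha^\top z_i=0$, for $\alpha\in I_0$ and for $\alpha\in I_t$ with $t$ a colour at $i$. Call these pairs $(i,\alpha)$ *marks*. There are $h_K$ marks, and every $\Gamma$-vertex has at least one.

Root $K$ at a $\Gamma$-vertex. Transport the vector $u_\alpha$ of each mark to the root, applying $R_t$ when leaving a $\Gamma$-vertex and $R_t^{-1}$ when leaving a $\Psi$-vertex. Then $N_K$ is isomorphic to the orthogonal complement of the transported vectors. We must show that they have rank $\min(V,h_K)$.

If $h_K<V$, add marks with new independent vectors at the root until there are $V$. If $h_K>V$, keep only $V$ marks nearest to the root, and replace $K$ by the subtree they span. In all cases there are now exactly $V$ marks, and every leaf and every $\Gamma$-vertex is marked.

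The determinant of the transported vectors is a polynomial in $(R_t,u_\alpha)$. The group $SO(V)$ is connected and Zariski dense in $SO(V,\mathbb C)$. So it suffices to find complex parameters for which this determinant is nonzero.

**A degeneration.** Choose a basis $f_1,\dots,f_V$ of $\mathbb C^V$ with $f_p^\top f_q=\delta_{p+q,V+1}$. Define $D(\theta)\in SO(V,\mathbb C)$ by $D(\theta)f_p=\theta^{V+1-2p}f_p$. Let $F_s^+$ and $F_s^-$ be the spans of the first and last $s$ basis vectors. Set

$$
R_t=B_tD(\theta)A_t^{-1},\qquad A_t,B_t\in O(V,\mathbb C),\quad\det A_t=\det B_t .
$$

Suppose $s$-dimensional subspaces $Y(\theta)$ converge to $Y$ as $\theta\to\infty$. Looking at the dominant Plücker coordinate shows that

$$
\begin{aligned}
Y\cap A_tF_{V-s}^-=0&\implies R_tY(\theta)\to B_tF_s^+,\\
Y\cap B_tF_{V-s}^+=0&\implies R_t^{-1}Y(\theta)\to A_tF_s^- .
\end{aligned}\tag{A.1}
$$

For a vertex $v$ and an incident edge $e$ of colour $t$, let $s\ge1$ be the number of marks beyond $e$ as seen from $v$. Put $F_{v,e}=A_tF_s^-$ if $v$ is a $\Gamma$-vertex, and $F_{v,e}=B_tF_s^+$ otherwise. Consider the conditions

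$$
\mathbb C^V=\bigoplus_{e\ni v}F_{v,e}\ \oplus\bigoplus_{\text{marks }(v,\alpha)}\mathbb Cu_\alpha\qquad\text{for every vertex }v. \tag{A.2}
$$

Assume they hold. We claim that, for large $\theta$, the marks at or below $v$ are independent after transport to $v$, and that their span converges to the sum of the summands in (A.2) other than that of the parent edge.

This follows by induction from the leaves. If it holds at $v$, then the limit is complementary to $F_{v,e}$, where $e$ joins $v$ to its parent $w$. By (A.1), the span transported across $e$ converges to $F_{w,e}$. Applying this to all children of $w$, and using (A.2) at $w$, proves the claim at $w$. At the root we obtain the required independence.

**Satisfying (A.2).** The representation $\Lambda^s\mathbb C^V$ is irreducible under $O(V,\mathbb C)$, and under $SO(V,\mathbb C)$ when $s\ne V/2$ [15, Lecture 19]. The orbit of a nonzero decomposable vector then spans it. Thus the group in question can move any $s$-dimensional subspace so that it meets a given subspace of dimension at most $V-s$ trivially.

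Call $v$ *exceptional* if two of the spaces $F_{v,e}$ have dimension $V/2$. Such a vertex is an unmarked $\Psi$-vertex of degree two. There is at most one. Otherwise, two of them would have disjoint outer branches with $V/2$ marks each, and a $\Gamma$-vertex between them would carry an additional mark.

If there is an exceptional vertex, its edges have different colours $t,t'$. Choose the signs of $\det B_t$ and $\det B_{t'}$ so that (A.2) can hold there. Fix all other signs arbitrarily, with $\det A_t=\det B_t$ for every colour.

The space of parameters $(A_t,B_t,u_\alpha)$ with these signs is irreducible, and the condition at each vertex is Zariski open. So it suffices to satisfy each condition separately. At a single vertex, the summands depend on different variables, because the colouring is proper. If the vertex is not exceptional, first place the space $F_{v,e}$ of dimension $V/2$, if there is one. Then rotate the other spaces $F_{v,e}$ into position one at a time, and finally choose the vectors $u_\alpha$. ∎

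## Appendix B

*Proof of Lemma 4.4.* Put $\sigma=j-d_2\ge0$, $\tau=d_1-j\ge1$ and $\delta=\sigma+\tau\le j$. We build single vertices with half-edges and then join them.

**One vertex.** Give a vertex $n$ half-edges labelled $\Psi$ and $j-n$ labelled $\Gamma$, where $n$ is the floor or the ceiling of $j\tau/\delta$. Then $n\ge\tau$ and $j-n\ge\sigma$. The integer

$$
\beta=n\delta-j\tau=n\sigma-(j-n)\tau
$$

satisfies $|\beta|<\delta$. Designate $\tau$ of the $\Psi$-half-edges and $\sigma$ of the $\Gamma$-half-edges. Choose $|\beta|$ of these $\delta$ half-edges and give them charge $\chi=\operatorname{sign}\beta$. All other half-edges have charge $0$.

There is a simple bipartite graph on the half-edges in which each $\Psi$-half-edge has degree $\sigma-\chi$ and each $\Gamma$-half-edge has degree $\tau+\chi$. Indeed, the two degree sums agree by the definition of $\beta$. The first degrees lie in $[0,j-n]$, since $\beta>0$ forces $\sigma\ge1$ and $\beta<0$ forces $j-n\ge\sigma+1$. The second degrees differ from each other by at most one. So we may list the $\Gamma$-half-edges cyclically, larger degrees first, and let the $\Psi$-half-edges take consecutive blocks of this list.

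Assign each angle that is an edge of this bipartite graph entirely to its $\Gamma$-half-edge. Split every other angle equally between its two half-edges. A $\Gamma$-half-edge and a $\Psi$-half-edge then receive, respectively,

$$
\frac{j-1+\tau+\chi}2=\frac{d_1-1+\chi}2,\qquad\frac{j-1-\sigma+\chi}2=\frac{d_2-1+\chi}2 .
$$

**Joining vertices.** Choose $n$ randomly with mean $j\tau/\delta$, and choose the charged half-edges uniformly among the designated ones. Then $\mathbb E\beta=0$. The expected total charges on the two labels are $\tau\,\mathbb E\beta/\delta$ and $\sigma\,\mathbb E\beta/\delta$, so both vanish.

All probabilities are rational, so some finite family of vertices has exactly these frequencies. Take two copies of this family. Join each half-edge of the first copy to a half-edge of the second with the same label and opposite charge.

The result is a loopless $j$-regular pattern of density $\frac j{2\delta}(\sigma,\tau)=p_j$. Each $\Gamma$-edge receives a total of $d_1-1$, and each $\Psi$-edge a total of $d_2-1$. These capacities are integers, so by integrality of network flows the fractional assignment can be replaced by an integral one. ∎
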